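\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\g}{\mathbf g}
\newcommand{\mA}{\mathbf A}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}

\title{The Approximability of Feature Selection for Linear SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how few features a polynomial-time algorithm can select for the linear SVM when a small set of good features exists. Suppose that some $k$ of the $d$ features, suitably rescaled, separate the $n$ training points with squared radius-to-margin ratio $\kappa$. We give a deterministic algorithm that selects $O((k+\kappa)\epsilon^{-2}\log n)$ features whose ratio on the full data is at most $(1+\epsilon)\kappa$. The exponent of $\kappa$ is optimal: unless NP has quasi-polynomial algorithms, one cannot efficiently find $\mathrm{poly}(k)\,\kappa^{1-\delta}$ features that even separate the data. Without an assumption on the margin, we prove that it is NP-hard to distinguish data separable with $d^{\delta}$ features from data not separable with $d^{1-\delta}$ features, for every $\delta>0$. This raises the $2^{\log^{1-\delta}d}$ inapproximability of Amaldi and Kann to the best possible exponent. The reductions rest on lossless linear hashing and do not use the PCP theorem.
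\end{abstract}

\section{Introduction}
Feature selection for the Support Vector Machine (SVM) is motivated by data in which a few features carry the signal. Weston et al.~\cite{Weston} posed the task as choosing a prescribed number of features to minimize the radius-margin bound. Paul, Magdon-Ismail and Drineas~\cite{PMD} proved that $O(\rho/\epsilon^2)$ rescaled features, where $\rho$ is the rank of the data, retain the bound achieved by \emph{all} the features. Their guarantee does not improve when a handful of features would suffice, or when irrelevant features inflate the radius. We ask what can be guaranteed relative to the \emph{best} small set of features.

\medskip\noindent{\bf SVM basics.}
The input consists of points $\x_1,\dots,\x_n\in\R^d$ and labels $y_i=\pm1$, with both classes present. A pair $(\w,b)$ \emph{separates} the data if $y_i(\langle\w,\x_i\rangle+b)>0$ for all $i$. It uses feature $j$ if $w_j\ne0$. The margin $\gamma$ and the radius $B$ are given by
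\[
\gamma^{-2}=\min\{\|\w\|_2^2:\ y_i(\langle\w,\x_i\rangle+b)\ge1\text{ for all }i\},\qquad
B=\min_{\mathbf c}\max_i\|\x_i-\mathbf c\|_2 .
\]
The classical generalization bounds depend on $B^2/\gamma^2$~\cite{Vapnik}. Let $\kappa_k$ be the infimum of this ratio over all ways to keep at most $k$ features and rescale them. It is infinite if no $k$ features separate the data.

\medskip\noindent{\bf Our Contributions.}
We first give a deterministic polynomial-time algorithm that selects
\[
O\big((k+\kappa_k)\,\epsilon^{-2}\log n\big)
\]
features and achieves ratio at most $(1+\epsilon)\kappa_k$ on all the training points (Theorem~\ref{thm:alg}). The count does not depend on the rank or on $d$. When $\kappa_k\le k$, which is when the margin bound improves on counting dimensions, the budget is exceeded by a factor of only $O(\epsilon^{-2}\log n)$.

Our main results are two lower bounds. Theorem~\ref{thm:np} shows that, on data with $n=d$, it is NP-hard to tell whether $d^\delta$ features suffice for separation or $d^{1-\delta}$ do not. Thus keeping every feature is an essentially optimal approximation algorithm. In particular, unless $\mathrm P=\mathrm{NP}$, the count $O(\rho)$ of~\cite{PMD} cannot be lowered efficiently to $\mathrm{poly}(k)\rho^{1-\delta}$ on data that $k$ features separate.

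Theorem~\ref{thm:margin} shows that the term $\kappa_k$ in our algorithm cannot be replaced by $\mathrm{poly}(k,\log(nd))\,\kappa_k^{1-\delta}$, unless NP has quasi-polynomial algorithms. This holds even if the selected features need only separate the data. Under randomized reductions it holds even if they need only classify $51\%$ of the points correctly.

Both reductions exploit one fact. There are small families of linear hash functions such that every set up to a size far larger than the family is hashed almost injectively by most members. An intended solution records a few hash values of a witness at a time, so its sparsity is governed by the size of the family. Any other solution, unless it is very dense, has support small enough for the hash values to be decoded. Decoding along a binary tree then recovers a witness.

\medskip\noindent{\bf Related Work.}
Guyon et al.~\cite{Guyon} and Aksu~\cite{Aksu} eliminate features greedily using the margin or the radius-margin bound. Tan et al.~\cite{Tan}, Do and Kalousis~\cite{Do}, and Pilanci et al.~\cite{Pilanci} give convex formulations with one scale variable per feature, and our relaxation is of this kind. Randomized rounding is used in~\cite{Pilanci}, and sampling coordinates by squared weight is used by Clarkson et al.~\cite{CHW}. Boosting and $\ell_1$ sparsification (see~\cite{SSZ}) yield $O(k\kappa_k\log n)$ separating features. Theorem~\ref{thm:alg} replaces the product by a sum and also preserves the ratio.

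Van Horn and Martinez~\cite{VHM} studied the hardness of minimizing the number of separating features. The strongest earlier bound we know for this problem is the factor $2^{\log^{1-\delta}d}$ of Amaldi and Kann~\cite{AK}. It builds on Arora et al.~\cite{ABSS} and assumes that NP has no quasi-polynomial algorithms. Foster et al.~\cite{FKT} prove a factor of the same form for sparse regression.

Our hash functions are the expanders of Guruswami, Umans and Vadhan~\cite{GUV}, in the linear form noted by Cheraghchi~\cite{Cher}. That such expanders preserve the $\ell_1$ norm of sparse vectors is due to Berinde et al.~\cite{BGIKS}, and the closure operation in Lemma~\ref{lem:closure} is familiar from proof complexity~\cite{AR}. The first reduction uses local distributions in the manner of Sherali and Adams~\cite{SA}. Extracting a solution from short lists of local assignments without the PCP theorem is the theme of Barto and Kozik~\cite{BK}. Their lists have constant size, whereas ours must be much longer than the number of lists.

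\section{Background}
\noindent\textbf{Notation:}
Logarithms written $\log$ are to base two. Standard basis vectors are written $\e_j$, for any index set. A vector is \emph{$r$-sparse} if it has at most $r$ nonzero entries. The vector $\mu_S$ agrees with $\mu$ on $S$ and is zero elsewhere. For a matrix, $\|\cdot\|_{1\to1}$ is the largest $\ell_1$ norm of a column. We write $\pi_*\nu$ for the image of a distribution $\nu$ under a map $\pi$, and measure distances between distributions in $\ell_1$.

\medskip\noindent\textbf{Selection and Rescaling:}
A vector $s\in\R^d_{\ge0}$ selects the features with $s_j>0$ and multiplies feature $j$ by $\sqrt{s_j}$. Denote the resulting radius, margin and ratio by $B(s)$, $\gamma(s)$ and $\kappa(s)=B(s)^2/\gamma(s)^2$. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$,
\begin{equation}\label{eq:scaled}
B(s)^2=\min_{\mathbf c}\max_i\sum_js_j(x_{ij}-c_j)^2,\qquad
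\gamma(s)^{-2}=\min\Big\{\sum_j\frac{w_j^2}{s_j}:\ y_i(\langle\w,\x_i\rangle+b)\ge1\ \ \forall i\Big\}.
\end{equation}
So $\kappa_k$ is the infimum of $\kappa(s)$ over $k$-sparse $s$. We always have $\kappa(s)\ge1$, since two points with opposite labels are at distance between $2\gamma(s)$ and $2B(s)$.

\section{Our main tools}
This section describes the relaxation and rounding behind the algorithm, and the hash functions behind the lower bounds.

\medskip\noindent\textbf{Relaxation and Rounding.}
Discard the constant features, and shift and rescale the others to have minimum $0$ and maximum $1$. This does not change $\kappa_k$. Consider the second-order cone program
\begin{equation}\label{eq:socp}
\begin{array}{rl}
\min\limits_{\w,b,s,z}:&\sum_j w_j^2/s_j\\[6pt]
\text{subject to:}& y_i(\langle\w,\x_i\rangle+b)\ge1,\quad \sum_j(s_jx_{ij}-z_j)^2/s_j\le1\quad(i=1,\dots,n),\\[4pt]
&\sum_js_j\le4k,\qquad 0\le z_j\le s_j\quad(j=1,\dots,d).
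\end{array}
\end{equation}
On separable data it is strictly feasible (take $s_j=1/d$ and $z_j=s_j/2$), and standard methods solve it to relative accuracy $\epsilon$ in polynomial time.

\begin{framed}
\noindent\textbf{Algorithm 1: Relax and round.}\\
\textbf{Input:} separable data, a budget $k$, and $\epsilon\in(0,1)$.\quad \textbf{Output:} a vector $s'\in\R^d_{\ge0}$.
\begin{enumerate}
\item Find a feasible point of \eqref{eq:socp} whose value $\kappa^\circ$ is within a factor $1+\epsilon/3$ of the optimum. Discard the features with $s_j=0$ and put $c_j=z_j/s_j$.
\item Put $\eta=\epsilon/10$, $T=4\eta^{-2}\ln(2n+2)$ and $p_j=\min\{1,\,T(s_j+w_j^2/s_j)\}$.
\item Compute $\chi_j\in\{0,1\}$ by Lemma~\ref{lem:round}, applied to the $2n+2$ vectors with $j$-th entries
\[
s_j(x_{ij}-c_j)^2,\qquad -y_iw_j(x_{ij}-c_j)\quad(i=1,\dots,n),\qquad
\frac{w_j^2}{s_j\kappa^\circ},\qquad \frac{p_j}{T(4k+\kappa^\circ)}.
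\]
\item Return $s'_j=s_j\chi_j/p_j$.
\end{enumerate}
\end{framed}

The rounding is the method of conditional expectations~\cite{Rag}.

\begin{lemma}\label{lem:round}
Let $p_j\in(0,1]$, $\eta\in(0,1)$, $m\ge2$ and $T=4\eta^{-2}\ln m$. Suppose that each of $m$ vectors $a$ satisfies $|a_j|/p_j\le1/T$ whenever $p_j<1$, and $\sum_{j:p_j<1}a_j^2/p_j\le1/T$. Then one can find $\chi_j\in\{0,1\}$ in deterministic polynomial time such that $\sum_ja_j(\chi_j/p_j-1)\le\eta$ for all $m$ vectors.
\end{lemma}
\begin{proof}
Call the sum $Y_a$, let the $\chi_j$ be independent with means $p_j$, and put $\lambda=\eta T/2$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E\sum_ae^{\lambda Y_a}\le me^{\lambda^2/T}=e^{\lambda\eta}$. The conditional expectations of this sum are sums of explicit products. Fix the $\chi_j$ one at a time without increasing the conditional expectation.
\end{proof}

\noindent\textbf{Lossless Linear Hashing.}
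We use the following construction. We call an index $\sigma$ a \emph{seed}.

\begin{lemma}[\cite{GUV}, Theorem 3.3]\label{lem:guv}
Let $N,M\ge1$ and $L\ge2$ be integers, and let $1/\beta\ge8$ and $u\ge NM/\beta$ be powers of two. Put
\[
q=u^L,\qquad Q=u^M,\qquad K=Q^{L-1}.
\]
In time $\mathrm{poly}(N,M,q)$ one can construct $\F_2$-linear maps $h_1,\dots,h_q:\F_2^N\to\Sigma$, where $|\Sigma|=Q^L$, such that $\sum_\sigma|h_\sigma(S)|\ge(1-\beta)q|S|$ for every $S\subseteq\F_2^N$ with $|S|\le K$.
\end{lemma}
In~\cite{GUV}, a polynomial $f$ of degree less than $N$ over $\F_q$ is sent by the seed $\sigma\in\F_q$ to $((f^{t^i}\bmod E)(\sigma))_{0\le i<M}$, where $E$ is irreducible of degree $N$. Sets of size at most $t^M$ are shown to expand by a factor $q-(N-1)(t-1)M$. We have taken $t=u^{L-1}$, and the maps are $\F_2$-linear because $t$ and $q$ are powers of two. What matters is that raising $M$ increases $K$ and leaves $q$ unchanged.

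Call the elements of $\cC=[q]\times\Sigma$ \emph{cells}. The cells of $\alpha\in\F_2^N$ are the $q$ pairs $(\sigma,h_\sigma(\alpha))$, and $\cC(S)$ is the set of all cells of elements of $S$. Define the real matrix $\mH$ by $\mH\e_\alpha=\sum_\sigma\e_{(\sigma,h_\sigma(\alpha))}$.

\begin{lemma}\label{lem:decode}
Let $S\subseteq\F_2^N$ and $1\le|S|\le K$.
\begin{enumerate}
\item[(a)] There are maps $G_\sigma:\Sigma\to S$ such that each $\alpha\in S$ satisfies $G_\sigma(h_\sigma(\alpha))=\alpha$ for at least $(1-\beta)q$ seeds. Hence, for any distribution on $S$, the probability of a decoding error, averaged over the seeds, is at most $\beta$.
\item[(b)] Every $\mu\in\R^S$ satisfies $\|\mH\mu\|_1\ge\frac34q\|\mu\|_1$, and there is a linear projection $\Pi$ of $\R^{\cC}$ onto $\mH\R^S$ with $\|\Pi\|_{1\to1}\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hall's theorem, each $\alpha\in S$ can be made the owner of $(1-\beta)q$ of its cells, with no cell owned twice. For (a), decode each owned cell to its owner. For (b), let $(\Gamma\nu)_\alpha$ be $1/q$ times the sum of $\nu$ over the cells owned by $\alpha$. Then $\|\Gamma\|_{1\to1}\le1/q$. On $\R^S$, each column of $\Gamma\mH$ has diagonal entry $1-\beta$ and off-diagonal sum at most $\beta$. So $\|\mI-\Gamma\mH\|_{1\to1}\le1/4$, and $\Gamma'=(\Gamma\mH)^{-1}\Gamma$ is a left inverse of $\mH$ on $\R^S$ of norm at most $4/(3q)$. Take $\Pi=\mH\Gamma'$.
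\end{proof}

The next lemma confines all near-preimages of vectors with a given small support to one small set.

\begin{lemma}\label{lem:closure}
Let $\cC_0\subseteq\cC$ with $|\cC_0|\le r<K$. There is a set $S\subseteq\F_2^N$ with $|S|\le r$ such that
\[
\|\mH\mu_S-\nu\|_1\le5\|\mH\mu-\nu\|_1
\]
for every $K$-sparse $\mu$ and every $\nu$ supported on $\cC_0$.
\end{lemma}
\begin{proof}
Start with $S=\emptyset$. While some $\alpha\notin S$ has more than $q/2$ cells in $\cC_1=\cC_0\cup\cC(S)$, add it to $S$. After $j\le K$ additions we have $\frac78qj\le|\cC_1|\le r+\frac12qj$, so $j\le r$. The process therefore stops with $|S|\le r$.

Put $\mu'=\mu-\mu_S$. The vector $\mH\mu'$ has norm at least $\frac34q\|\mu'\|_1$, of which at most $\frac12q\|\mu'\|_1$ lies on $\cC_1$. Outside $\cC_1$ it equals $\mH\mu-\nu$. Hence $\|\mH\mu'\|_1\le q\|\mu'\|_1\le4\|\mH\mu-\nu\|_1$, and the triangle inequality finishes the proof.
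\end{proof}

\section{Theoretical Analysis}
We analyze the algorithm first and then give the two reductions. Each reduction depends on a soundness lemma, which is proved in the subsection that follows it.

\subsection{The Best Ratio is matched by Relaxation and Rounding}

\begin{theorem}\label{thm:alg}
Suppose $\kappa_k<\infty$ and $\epsilon\in(0,1)$. Algorithm 1 runs in deterministic polynomial time and selects $O((k+\kappa_k)\epsilon^{-2}\log n)$ features, with $\kappa(s')\le(1+\epsilon)\kappa_k$.
\end{theorem}
\begin{proof}
Take any $k$-sparse $s$ with $\kappa(s)<\infty$, scaled so that $B(s)=1$. Some two points differ by $1$ in feature $j$, so $\sqrt{s_j}\le2$ and $\sum_js_j\le4k$. The optimal center in \eqref{eq:scaled} can be taken in $[0,1]^d$. With $z_j=s_jc_j$ we obtain a feasible point of \eqref{eq:socp} of value $\kappa(s)$. Therefore $\kappa^\circ\le(1+\epsilon/3)\kappa_k$.

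Now let $(\w,b,s,z)$ be the point found in step 1. It has $B(s)\le1$, so $\kappa^\circ\ge\gamma(s)^{-2}\ge1$. We check the hypotheses of Lemma~\ref{lem:round}. We have $|x_{ij}-c_j|\le1$, and when $p_j<1$,
\[
p_j\ge Ts_j,\qquad p_j\ge Tw_j^2/s_j,\qquad p_j\ge2T|w_j|.
\]
This gives $|a_j|/p_j\le1/T$ for all four kinds of vector in step 3. The first, third and fourth kinds are nonnegative with sum at most $1$, so the second hypothesis follows from the first. For the second kind,
\[
\sum_{j:p_j<1}\frac{w_j^2(x_{ij}-c_j)^2}{p_j}\le\frac1T\sum_js_j(x_{ij}-c_j)^2\le\frac1T .
\]
Put $w'_j=w_j\chi_j/p_j$ and $b'=b+\langle\w-\w',\mathbf c\rangle$. The conclusion of the lemma for the four kinds reads
\[
B(s')^2\le1+\eta,\quad y_i(\langle\w',\x_i\rangle+b')\ge1-\eta,\quad
\sum_j\frac{w_j'^2}{s'_j}\le(1+\eta)\kappa^\circ,\quad \sum_j\chi_j\le(1+\eta)T(4k+\kappa^\circ).
\]
The last inequality bounds the number of features. By \eqref{eq:scaled}, the others give
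$\kappa(s')\le\big(\frac{1+\eta}{1-\eta}\big)^2\kappa^\circ\le(1+\epsilon/2)(1+\epsilon/3)\kappa_k\le(1+\epsilon)\kappa_k$.
\end{proof}

\subsection{The Number of Features is NP-hard to approximate}

\begin{theorem}\label{thm:np}
Fix $\delta\in(0,1/2)$. Given $d$ labeled points in $\mathbb Q^d$, it is NP-hard to distinguish the case in which some $d^\delta$ features separate the data from the case in which no $d^{1-\delta}$ features do.
\end{theorem}

Fix an integer $L\ge6/\delta$. Until the end of Section~\ref{sec:sound1}, hidden constants depend only on $L$. Let $\phi$ be a 3-CNF formula on $N$ variables, with $O(N^3)$ clauses, where $N$ is a large power of two. Apply Lemma~\ref{lem:guv} with $\beta=N^{-c}$ and $u=N^2/\beta$. The integer $c$ depends only on $L$ and is fixed in Lemma~\ref{lem:sound1}. The constant $M$ is chosen last. Write $\Sigma=\mathbb A^L$ with $\mathbb A=\F_2^{\log Q}$. For large $N$ we have $2L\log Q\le N$, so $h_\sigma$ can also be applied to tuples of up to $2L$ elements of $\mathbb A$, padded with zeros.

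A \emph{symbol} is a linear map from assignments $\alpha\in\F_2^N$ to $\mathbb A$. A \emph{word} $W$ is a linear map to $\Sigma$, so it consists of $L$ symbols $W[1],\dots,W[L]$. Place the variables at the leaves of a complete binary tree, and identify each node $v$ with the set of variables below it. We use three kinds of word.
\begin{itemize}
\item \emph{Base words:} $Z_{v,\sigma}(\alpha)=h_\sigma(\alpha_v)$, for every node $v$ and seed $\sigma$.
\item \emph{Merge words:} $W_0=Z$ and $W_t=h_{\tau_t}(W_{t-1},Z'[t])$ for $1\le t\le L$, for all base words $Z,Z'$ and all seeds $\tau_1,\dots,\tau_L$.
\item \emph{Transport words:} $h_\tau((W,Z)_I)$, for every merge word $W$, base word $Z$, seed $\tau$ and $I\subseteq[2L]$. The subscript $I$ sets the symbols outside $I$ to zero.
\end{itemize}
Let $\cS$ consist of the zero symbol, the bits $\alpha_i$ (embedded in $\mathbb A$), and the symbols of all base and merge words. A \emph{view} is a tuple $V=(W,a_1,a_2,a_3)$ of one word of any kind and three symbols from $\cS$. Shorter tuples are padded with the zero symbol. The number of views is $m=N^{O(1)}$, with an exponent \emph{independent of $M$}.

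A view is a linear map, and its \emph{values} are the elements of its image. There are at most $Q^{L+3}$ of them. A value is \emph{forbidden} if the three symbols of the view are bits and their values falsify a clause. A \emph{local solution} assigns to every view $V$ a probability distribution $\nu_V$ on its non-forbidden values, such that
\begin{equation}\label{eq:cons}
\|\nu_{V'}-\pi_*\nu_V\|_1\le\beta\qquad\text{whenever }V'=\pi\circ V\text{ for a linear map }\pi .
\end{equation}

\begin{lemma}\label{lem:sound1}
There is $c=c(L)$ such that the following holds for large $N$. If some local solution has every $\nu_V$ supported on at most $K/2$ values, then $\phi$ is satisfiable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Create a feature $0$, and a feature $(V,z)$ for each view $V$ and non-forbidden value $z$. This gives $d_0\le2mQ^{L+3}$ features. Let $\w_V$ be the block of weights that belongs to $V$, with forbidden entries read as zero. Write the equations
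\[
\textstyle\sum_zw_{V,z}=w_0,\qquad \w_{V'}=\pi_*\w_V\quad(V'=\pi\circ V)
\]
as $\mA\w=0$. There are $D\le2m^2Q^{L+3}$ of them. Put $\theta=\beta/(10(D+d_0))$. Consider the vectors $\theta\e_0\pm\mathbf a$ for each row $\mathbf a$ of $\mA$, and $\theta\e_0+\e_j$ for each feature $j$. For each such vector $\x$, include $\x$ with label $+1$ and $-\x$ with label $-1$.

Choose the constant $M$ so that $Q\ge12m^2$. By adding zero features and repeating points, make $n=d=Q^{L+4}$. The construction takes polynomial time.

If $\alpha$ satisfies $\phi$, put $w_0=1$ and $\w_V=\e_{V(\alpha)}$. Then $\mA\w=0$ and $\w\ge0$, so $(\w,0)$ separates the data. It uses $m+1\le Q\le d^\delta$ features.

Conversely, suppose $(\w,b)$ separates the data using at most $d^{1-\delta}\le Q^{L-2}\le K/2$ features. Then $\langle\w,\x\rangle>|b|\ge0$ for each of the vectors $\x$ above. It follows that $w_0>0$, and after scaling to $w_0=1$, that $\|\mA\w\|_\infty<\theta$ and $w_j>-\theta$ for all $j$. Let $\nu_V$ be the positive part of $\w_V$, normalized to sum to $1$. Then $\|\nu_V-\w_V\|_1\le\theta(2d_0+1)$. So the left side of \eqref{eq:cons} is at most $\theta D+2\theta(2d_0+1)\le\beta$, and $\phi$ is satisfiable by Lemma~\ref{lem:sound1}.
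\end{proof}

\subsection{Proof That Sparse Local Solutions give Satisfying Assignments}\label{sec:sound1}
Fix a local solution with supports of size at most $K/2$. By \eqref{eq:cons}, moving an event between a view and a linear function of that view changes its probability by at most $\beta$. We use this without further comment. Linear identities within a view hold exactly, because its values lie in its image.

Say that a word $W$ \emph{determines} a symbol $a\in\cS$ \emph{through} a function $f$, with error $\eta$, if $a=f(W)$ with probability at least $1-\eta$ under $\nu_{(W,a)}$. The function $f$ need not be linear.

A view holds only one word, and this keeps the number of features close to $K$. The next two lemmas let us nevertheless reason about two words together.

\begin{lemma}\label{lem:merge}
For any base words $Z,Z'$, some merge word determines every symbol of $Z$ and of $Z'$ with error $O(\beta)$.
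\end{lemma}
\begin{proof}
The word $W_0=Z$ determines its own symbols exactly. Given $W_{t-1}$, use Lemma~\ref{lem:decode}(a) to choose $\tau_t$ so that the pair $(W_{t-1},Z'[t])$ is decoded from $W_t$ with error at most $\beta$ under $\nu_{(W_{t-1},Z'[t])}$. Let $a$ be $Z'[t]$ or a symbol already determined by $W_{t-1}$. In the view $(W_{t-1},Z'[t],a)$, we can recover $a$ from $W_t$ with additional error $O(\beta)$. The view $(W_t,a)$ is a linear function of this one, so $W_t$ determines $a$. The word $W_L$ is the one required.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $W$ be a merge word, $Z$ a base word, $f:\Sigma\to\Sigma$ and $\eta\ge\beta$. Suppose that, for each $j$, the word $W$ determines $Z[j]$ through $f(\cdot)[j]$ with error $\eta$. Then for every $a\in\cS$, the distribution $\nu_{(Z,a)}$ is within $O(\eta)$ of the law of $(f(W),a)$ under $\nu_{(W,a)}$.
\end{lemma}
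\begin{proof}
We pass from $W$ to $Z$ by adding the symbols of $Z$ one at a time and then removing those of $W$. Put $J=(W,Z)$ and $\hat J=(W,f(W))$, so that $\hat J$ is a function of $W$. Let
\[
I_t=\{1,\dots,L+t\}\quad(0\le t\le L),\qquad I_t=\{t-L+1,\dots,2L\}\quad(L\le t\le2L).
\]
Consider the laws of the $\hat J_{I_t}$ under $\nu_W$. Consider also the equal mixture of the law of $(0,Z)$ under $\nu_Z$ and the law of $(0,f(W))$ under $\nu_W$. These $2L+2$ distributions have supports of size at most $K$. By Lemma~\ref{lem:decode}(a), there is one seed $\tau$ for which each of them can be decoded from $h_\tau$ with error $O(\beta)$. Put $U_t=h_\tau(J_{I_t})$, which is a transport word, and $\hat U_t=h_\tau(\hat J_{I_t})$. We prove by induction on $t\le2L$ that
\begin{equation}\label{eq:hybrid}
\text{for all }a\in\cS,\quad \nu_{(U_t,a)}\text{ is within }O(\eta)\text{ of the law of }(\hat U_t,a)\text{ under }\nu_{(W,a)}.
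\end{equation}
For $t=0$ this follows from \eqref{eq:cons}, since $U_0=\hat U_0$ is a linear function of $W$.

Assume \eqref{eq:hybrid} for $t$, and let $j$ be the index in which $I_t$ and $I_{t+1}$ differ. By linearity of $h_\tau$ there is a linear map $\lambda$ with
\[
U_{t+1}=U_t+\lambda(J[j]),\qquad \hat U_{t+1}=\hat U_t+\lambda(\hat J[j]).
\]
Either $j\in I_t$ or $I_t\supseteq[L]$. In both cases $\hat J[j]$ is a function of $\hat J_{I_t}$. By the choice of $\tau$, there is a function $\psi$ with $\hat J[j]=\psi(\hat U_t)$ except with probability $O(\beta)$. Under $\nu_{(W,J[j])}$ we also have $J[j]=\hat J[j]$ except with probability $\eta$. Applying \eqref{eq:hybrid} to the symbol $J[j]$ shows that $U_t$ determines $J[j]$ through $\psi$ with error $O(\eta)$.

Let $\Psi(z)=z+\lambda(\psi(z))$ and $a\in\cS$. In the view $(U_t,J[j],a)$ we have $U_{t+1}=\Psi(U_t)$ except with probability $O(\eta)$. Both $(U_t,a)$ and $(U_{t+1},a)$ are linear functions of this view. So $\nu_{(U_{t+1},a)}$ is within $O(\eta)$ of the law of $(\Psi(U_t),a)$ under $\nu_{(U_t,a)}$. Moreover $\hat U_{t+1}=\Psi(\hat U_t)$ except with probability $O(\beta)$. Applying $\Psi$ to both sides of \eqref{eq:hybrid} completes the induction.

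Finally, $U_{2L}=h_\tau(0,Z)$ and $\hat U_{2L}=h_\tau(0,f(W))$. The decoder for the mixture recovers $Z$ from the first and $f(W)$ from the second, each with error $O(\beta)$. Apply it to both sides of \eqref{eq:hybrid} at $t=2L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound1}]
For a node $v$, let $\cS_v$ consist of the bits in $v$ and the symbols of $Z_{v,\sigma}$ for \emph{all} seeds $\sigma$. These symbols depend only on $\alpha_v$. We claim that there is $C=C(L)\ge1$ with the following property. For each node $v$ of height $t$ there are a word $Z_v=Z_{v,\sigma_v}$ and a map $F_v$, from $\Sigma$ to assignments supported on $v$, such that
\begin{equation}\label{eq:tree}
Z_v\text{ determines every }a\in\cS_v\text{ through }a\circ F_v\text{ with error }C^t\beta .
\end{equation}

For a leaf $v=\{i\}$, Lemma~\ref{lem:guv} applied to $\{0,\e_i\}$ gives a seed with $h_\sigma(\e_i)\ne0$. Then $\alpha_v$ can be read from $Z_{v,\sigma}$, and \eqref{eq:tree} holds with no error.

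Let $v$ have children $v_0,v_1$ that satisfy \eqref{eq:tree} with error $\eta\ge\beta$. Lemma~\ref{lem:merge} gives a merge word $W$ that determines the symbols of $Z_{v_0}$ and $Z_{v_1}$ through the coordinates of maps $f_0,f_1:\Sigma\to\Sigma$. Define the assignment
\[
\hat\alpha(W)=F_{v_0}(f_0(W))+F_{v_1}(f_1(W)).
\]
By Lemma~\ref{lem:transport} and \eqref{eq:tree}, $W$ determines every $a\in\cS_{v_0}\cup\cS_{v_1}$ through $a\circ\hat\alpha$ with error $O(\eta)$. Since $Z_{v,\sigma}=Z_{v_0,\sigma}+Z_{v_1,\sigma}$, every other symbol of $\cS_v$ is a sum $a_0+a_1$ with $a_0\in\cS_{v_0}$ and $a_1\in\cS_{v_1}$. A union bound in the view $(W,a_0,a_1)$ shows that
\begin{equation}\label{eq:W}
W\text{ determines every }a\in\cS_v\text{ through }a\circ\hat\alpha\text{ with error }O(\eta).
\end{equation}

The law of $\hat\alpha(W)$ under $\nu_W$ has support of size at most $K$, and it was defined before any seed was chosen for $v$. Lemma~\ref{lem:decode}(a) therefore gives a seed $\sigma_v$ and a decoder $F_v$ with $F_v(h_{\sigma_v}(\hat\alpha))=\hat\alpha$ except with probability $\beta$. By \eqref{eq:W}, Lemma~\ref{lem:transport} applies to $W$, $Z_v$ and $f=h_{\sigma_v}\circ\hat\alpha$. So for $a\in\cS_v$, the law of $(Z_v,a)$ is within $O(\eta)$ of the law of $(h_{\sigma_v}(\hat\alpha),a)$ under $\nu_{(W,a)}$. Together with \eqref{eq:W}, this shows that $a=a(F_v(Z_v))$ except with probability $O(\eta)$, which proves the claim.

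At the root $v$, the error in \eqref{eq:tree} is $\eta=N^{\log C}\beta$. Take a clause on the variables $i,j,l$. In the view $(Z_v,\alpha_i,\alpha_j,\alpha_l)$ the three bits always satisfy the clause, and they agree with $F_v(Z_v)$ except with probability $O(\eta)$. So under the single distribution $\nu_{Z_v}$, the assignment $F_v(Z_v)$ violates any given clause with probability $O(\eta)$. With $c=\lceil\log C\rceil+4$, the expected number of violated clauses is $O(1/N)<1$.
\end{proof}

\subsection{Linear Dependence on the Ratio is necessary}
The preceding reduction forces the weights to be nearly nonnegative, which takes a margin of about $1/d$ and so a ratio of about $d^2$. To match Theorem~\ref{thm:alg} we need a system that remains sound for weights of both signs.

\begin{theorem}\label{thm:margin}
Fix $\delta\in(0,1/2)$. There is a deterministic reduction, running in time $2^{O(\log^3|\phi|)}$, from a 3-CNF formula $\phi$ to a data set with $n$ points and $d\le n^{O(\sqrt{\log n})}$ features, such that:
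\begin{enumerate}
\item[(a)] if $\phi$ is satisfiable, then $\kappa_k\le n$ for $k=\lfloor n^\delta\rfloor$;
\item[(b)] if $\phi$ is unsatisfiable, then no $n^{1-\delta}$ features separate the data.
\end{enumerate}
There is also a randomized reduction with the same bounds and property (a) for which, in case (b), with probability $1-o(1)$ every hyperplane using at most $n^{1-\delta}$ features misclassifies a fraction $\frac12-o(1)$ of the points.
\end{theorem}

\begin{corollary}
Let $C,\zeta>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^3N)})$, no polynomial-time algorithm, given data and $k$ with $\kappa_k<\infty$, always finds at most $(k\log(nd))^C\kappa_k^{1-\zeta}$ features that separate the data.
\end{corollary}
\begin{proof}
We may assume $\zeta<1$. Take $\delta=\zeta/(C+2)$. In case (a) the algorithm returns at most $n^{C\delta+1-\zeta+o(1)}\le n^{1-\delta}$ separating features, which can be verified by linear programming. In case (b) no such features exist.
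\end{proof}

We first restate satisfiability. Introduce one coordinate for each pair of clauses and each variable that they share. To each satisfying assignment of clause $i$, associate the vector that holds the assigned values in the coordinates involving clause $i$, and zeros elsewhere. Let $Y_i$ be the set of these at most $7$ vectors. After padding with zero coordinates and sets $\{0\}$, we have $Y_1,\dots,Y_N\subseteq\F_2^N$ for a large power of two $N=\mathrm{poly}(|\phi|)$, and
\[
\phi\text{ is satisfiable}\iff 0\in Y_1+\dots+Y_N .
\]
Place the sets at the leaves of a complete binary tree, and let $Y_v=\sum_{i\in v}Y_i$.

Fix an even integer $L\ge3/\delta$ and put
\[
\beta=\tfrac18,\quad u=8N^2,\quad M=9L\log N,\quad q=u^L,\quad Q=u^M=q^{9\log N},\quad r=Q^{L-2}.
\]
Take $\mH$, $\cC$ and $K$ from Lemma~\ref{lem:guv} with $3M$ in place of $M$, so that $K=Q^{3(L-1)}\ge r^2$. Define $\Delta:\R^\cC\otimes\R^\cC\to\R^\cC$ by sending $\e_{(\sigma,z)}\otimes\e_{(\sigma',z')}$ to $\e_{(\sigma,z+z')}$ if $\sigma=\sigma'$, and to $0$ otherwise. Then $\|\Delta\|_{1\to1}=1$, and because the hash functions are linear,
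\begin{equation}\label{eq:conv}
\Delta(\mH\e_\alpha\otimes\mH\e_{\alpha'})=\mH\e_{\alpha+\alpha'} .
\end{equation}

The vector of unknowns $\w$ consists of a scalar $w_0$, a tensor $P_v\in(\R^\cC)^{\otimes(t+1)}$ for each node $v$ of depth $t$, and a tensor $P'_i\in\R^{Y_i}\otimes(\R^\cC)^{\otimes\log N}$ for each leaf $i$. The equations are
\begin{equation}\label{eq:sys}
P_{\rm root}=w_0\mH\e_0,\qquad P_v=(\Delta\otimes\mI)P_{v_0},\qquad P_{v_1}=\mathrm{swap}(P_{v_0}),\qquad P_i=(\mH\otimes\mI)P'_i .
\end{equation}
Here $v$ ranges over internal nodes with children $v_0,v_1$, the index $i$ ranges over leaves, and swap exchanges the first two indices. Write \eqref{eq:sys} as $\mA\w=0$. The matrix $\mA$ has $2^{O(\log^3N)}$ rows and columns. Each column has at most $q$ nonzero entries, all equal to $\pm1$.

\begin{lemma}\label{lem:sound2}
If $0\notin Y_1+\dots+Y_N$, then every $r$-sparse real vector $\w$ satisfies $\|\mA\w\|_1\ge|w_0|/(16N^8)$.
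\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We first reduce the number of equations. Index the rows of $\mA$ by distinct elements of $\F_2^N$. Let $\mH'$ be the matrix from Lemma~\ref{lem:guv} with parameter $M$, and put $\mA'=\mH'\mA$. This matrix has $D=qQ^L$ rows, where $D$ is a power of four, and $\|\mA'\|_{1\to1}\le q^2$. Put $\theta=1/(N^9\sqrt D)$.

Let $\mathcal G$ consist of the rows of a $D\times D$ Hadamard matrix and their negatives. For each $\g\in\mathcal G$ and $y=\pm1$, take the point $\mA'^{\,T}\g$, add $y\theta$ to the feature belonging to $w_0$, and give the result the label $y$. A hyperplane $(\w,b)$ assigns this point the score
\[
\langle\g,\mA'\w\rangle+b+y\theta w_0 .
\]
Repeat points to make $n=Q^{L+1}$. Since $\log n=\Theta(\log^2N)$, the bound on $d$ holds.

(a) Choose $\alpha^i\in Y_i$ with sum $0$, and let $\alpha^v=\sum_{i\in v}\alpha^i$. Let $R_v$ be the tensor product of the vectors $\mH\e_{\alpha^{v'}}$, as $v'$ runs through the sibling of $v$, the sibling of its parent, and so on. Put $w_0=1$, $P_v=\mH\e_{\alpha^v}\otimes R_v$ and $P'_i=\e_{\alpha^i}\otimes R_i$. By \eqref{eq:conv} this solves \eqref{eq:sys}. It is a $0/1$ vector, and its number of ones is
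\[
k_0\le3Nq^{1+\log N}\le q^{3\log N}\le Q\le n^\delta .
\]
On these $k_0$ features the margin is at least $\theta/\sqrt{k_0}$. Since $\|\g\|_\infty\le N$, every entry of every point is at most $2Nq^2$ in absolute value, so the radius is at most $2Nq^2\sqrt{k_0}$. For large $N$ the ratio is therefore at most $4k_0^2N^{20}q^5Q^L\le Q^{L+1}=n$.

(b) Let $\w$ have at most $n^{1-\delta}\le r$ nonzero entries. Then $\mA\w$ has at most $qr\le Q^{L-1}$ nonzero entries. By Lemma~\ref{lem:decode}(b) for $\mH'$ and Lemma~\ref{lem:sound2},
\begin{equation}\label{eq:res}
\|\mA'\w\|_2\ge\frac{\|\mA'\w\|_1}{\sqrt D}\ge\frac{\|\mA\w\|_1}{\sqrt D}\ge\frac N{16}\,\theta|w_0| .
\end{equation}
If $(\w,b)$ separated the data, we would have $\theta w_0>|\langle\g,\mA'\w\rangle+b|$ for all $\g\in\mathcal G$. The mean square of the right side over $\mathcal G$ is $\|\mA'\w\|_2^2+b^2$. So $\theta w_0>\|\mA'\w\|_2$, contradicting \eqref{eq:res}.

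For the randomized reduction, let $\mathcal G$ consist of $n/2$ independent vectors, each entry being $1/N$ times a sum of $N^2$ independent random signs. Part (a) is unchanged. In case (b), consider the two points built from one $\g$. If $w_0=0$ they have the same score, so one is misclassified. Otherwise $\mA'\w\ne0$ by \eqref{eq:res}, and both points can be classified correctly only if $\g$ lies in the slab
\[
|\langle\g,\mA'\w\rangle+b|\le16\|\mA'\w\|_2/N .
\]
By the Berry--Esseen theorem this slab has probability $O(1/N)$. Slabs in $\R^D$ have VC dimension $O(D)=o(n)$. By uniform convergence~\cite{Vapnik}, with probability $1-o(1)$ every such slab contains $o(n)$ elements of $\mathcal G$.
\end{proof}

\subsection{Proof That Sparse Signed Vectors leave a Residual}
\begin{proof}[Proof of Lemma~\ref{lem:sound2}]
Put $\xi=\|\mA\w\|_1$, so that each equation in \eqref{eq:sys} holds up to $\xi$ in $\ell_1$. Let $\cC_0$ be the set of cells that occur as the first index of a nonzero entry of some $P_v$. Then $|\cC_0|\le r$. Let $S$ be the set given by Lemma~\ref{lem:closure}. Let $\Pi_v$ be the projection onto $\mH\R^{S\cap Y_v}$ from Lemma~\ref{lem:decode}(b), with $\Pi_v=0$ if $S\cap Y_v$ is empty. Define
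\[
E_v=\|((\mI-\Pi_v)\otimes\mI)P_v\|_1 .
\]

A \emph{slice} of a tensor is the vector obtained by fixing all indices but the first. Suppose that every slice of a tensor $\mu$ is supported on at most $K$ elements of $Y_v$. We claim that
\begin{equation}\label{eq:defect}
E_v\le15\,\|P_v-(\mH\otimes\mI)\mu\|_1 .
\end{equation}
Indeed, let $\nu$ and $\mu'$ be corresponding slices of $P_v$ and $\mu$. The operator $\mI-\Pi_v$ has norm at most $3$ and annihilates $\mH\mu'_S$. By Lemma~\ref{lem:closure},
\[
\|(\mI-\Pi_v)\nu\|_1\le3\|\nu-\mH\mu'_S\|_1\le15\|\nu-\mH\mu'\|_1 .
\]
Summing over the slices gives \eqref{eq:defect}.

For a leaf $i$, taking $\mu=P'_i$ gives $E_i\le15\xi$. For an internal node $v$, put $\bar P=(\Pi_{v_0}\otimes\Pi_{v_1}\otimes\mI)P_{v_0}$. Projecting one index at a time and using the swap equation,
\[
\|P_{v_0}-\bar P\|_1\le E_{v_0}+2\|(\mI\otimes(\mI-\Pi_{v_1})\otimes\mI)P_{v_0}\|_1\le E_{v_0}+2(E_{v_1}+3\xi).
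\]
By \eqref{eq:conv}, $(\Delta\otimes\mI)\bar P=(\mH\otimes\mI)\mu$ for a tensor $\mu$ whose slices are supported on $(S\cap Y_{v_0})+(S\cap Y_{v_1})$. This is a subset of $Y_v$ with at most $r^2\le K$ elements. The equation for $P_v$ and \eqref{eq:defect} now give
\[
E_v\le15\,(E_{v_0}+2E_{v_1}+7\xi).
\]
By induction, $E_v\le15\cdot150^t\xi$ at height $t$. In particular $E_{\rm root}\le15N^8\xi$.

Write $\Pi_{\rm root}P_{\rm root}=\mH\mu$ with $\mu$ supported on $S\cap Y_{\rm root}$. This set does not contain $0$, so $\|w_0\e_0-\mu\|_1\ge|w_0|$. Lemma~\ref{lem:decode}(b) and the root equation give
\[
|w_0|\le\|\mH(w_0\e_0-\mu)\|_1\le\xi+E_{\rm root}\le16N^8\xi .\qedhere
\]
\end{proof}

\section{Conclusions}
When $k$ features separate the data, an efficient algorithm can find about $k+\kappa_k$ separating features by Theorem~\ref{thm:alg}, or about $\rho$ by~\cite{PMD}. Under the stated complexity assumptions, neither the exponent of $\kappa_k$ nor that of $\rho$ can be lowered, even at the cost of an arbitrary polynomial in $k$.

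Two gaps remain. Theorem~\ref{thm:margin} uses a quasi-polynomial reduction, and we do not know whether its conclusion follows from $\mathrm P\ne\mathrm{NP}$ alone. Our lower bounds also determine exponents only, and leave open the best dependence on $\log n$ and $\epsilon$ in Theorem~\ref{thm:alg}.

\end{document}
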